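# Optimal Control of the Plate Obstacle Problem with an Arbitrary Interior Contact Set: Hinges and a Mignot–Puel System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the obstacle problem for the bilaplacian in dimension two or three, with a load in $L^2$ and an obstacle in $H^4$ that is negative on the boundary. Nothing else is assumed about the contact set. We show that every weak limit of difference quotients of the solution map solves a linearized inequality with an explicit curvature term and an elastic hinge on the degenerate part of the contact set. Every locally optimal control satisfies a Mignot–Puel type system of the same form, provided that the control is free near the contact set, or has a quadratic cost and constant bounds of opposite signs. Smooth planar examples show that the hinge cannot be omitted.

**Keywords:** Variational Inequalities, Optimal Control, Plates, Gap Function, Capacity, Spectral Synthesis.

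**AMS subject classification.** 49J40, 49K20, 49K40, 31B15

**1. Introduction.** We look for first order optimality conditions for the control of a plate lying above an obstacle. For a membrane, the constraint set is polyhedric. The solution map then has a conical derivative (Mignot [12], Haraux [10]), and this leads to the optimality system of Mignot and Puel [13]. Wachsmuth [17] extended that system to certain control bounds.

Bergounioux and Dietrich [2] treat a general convex set $K$ by penalizing a regularized gap function. Their strongest adjoint inequality needs a lower semicontinuity hypothesis, and it is tested only on a face of $K$. To obtain a set $K$ with interior points they work in $H^2\cap H^1_0$. In that space the projection onto $K$ is itself a plate obstacle problem. Truncation is not available in $H^2$, and $K$ is not polyhedric in general (see [18] for this notion).

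Rao and Sokołowski [14] differentiate the plate problem under a hypothesis on the support of the contact force that restores polyhedricity. Christof and Wachsmuth [5, 6] reduce such questions to an abstract curvature functional, which remains to be computed in each case. For regular contact sets, the curvature is known in semi-infinite programming as the envelope term [3, 11]. We know of no published result for an arbitrary contact set.

We treat that case in dimension two or three, for $L^2$ loads and $H^4$ obstacles that are negative on the boundary. Let $u$ be the gap between plate and obstacle, and let $\xi$ be the contact force. We prove three results.

- Every weak limit of difference quotients solves a linearized problem whose energy is
$$\int_\Omega|\Delta z|^2dx+\int\frac{|\nabla z|^2}{\Delta u}\,d\xi+\int|\nabla z|^2d\kappa .$$
The measure $\kappa$, which we call a *hinge*, lives on the part of the support of $\xi$ where $\Delta u=0$. It may depend on the direction and on the subsequence (Theorem 4.1).
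- Every local minimizer satisfies a system with the Mignot–Puel sign conditions for an energy of this form. The control must be free near the contact set, or have a quadratic cost and constant bounds of opposite signs. Differentiability of the solution map is not assumed (Theorem 5.1).
- In a planar example with $C^\infty$ data, every smooth positive stiffness on a circle occurs as the hinge. The load, the state, the contact force and the Taylor series of the obstacle on the contact set are the same for all these stiffnesses (Theorem 6.1).

The hinge is a "strange term" in the sense of Cioranescu and Murat [7]. Such terms are known for sequences of plate obstacles [8], and for limits of derivatives of the membrane problem at neighbouring loads [15]. Here one appears in the derivative at a single smooth datum.

Section 2 fixes the setting. Section 3 proves the representation theorem on which the general results rest. We apply it to difference quotients in Section 4, and to the multipliers of the penalty method of [2] in Section 5. Comparisons and the example come last.

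**2. Setting the problem.** We consider
$$(\mathcal P)\qquad \min J(y,v),\quad a(y,z-y)\ge (f+v,z-y)\ \ \forall z\in K,\quad y\in K,\ v\in U_{ad},$$
under the following assumptions, which hold throughout.

- $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $d\in\{2,3\}$, and $(\cdot,\cdot)$ is the product of $L^2(\Omega)$.
- $V$ is $H^2_0(\Omega)$ or $H^2(\Omega)\cap H^1_0(\Omega)$, with the product $a(y,z)=(\Delta y,\Delta z)=\langle Ay,z\rangle$ and the associated norm $\|\cdot\|$.
- $K=\{y\in V\mid y\ge\psi\}$, where $\psi\in H^4(\Omega)$ and $\psi<0$ on $\partial\Omega$.
- $f\in L^2(\Omega)$, and $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex.
- $J:V\times L^2(\Omega)\to\mathbb R$ is $\mathcal C^1$ and weakly sequentially lower semicontinuous.

The embeddings $V\subset C(\bar\Omega)$, $V\subset H^1(\Omega)$ and $L^2(\Omega)\subset V'$ are compact. For a load $g\in V'$, let $S(g)$ be the solution of the variational inequality. The map $S:V'\to V$ is nonexpansive.

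An element $y\in K$ equals $S(g)$ if and only if $\xi=Ay-g$ is a nonnegative measure carried by the compact set $\{y=\psi\}\subset\Omega$. We then call $(y,\xi)$ a *complementary pair*. For two such pairs and $0\le\chi\in C^\infty(\bar\Omega)$,
$$\langle\xi'-\xi,\chi(y-y')\rangle=\int\chi(y-\psi)\,d\xi'+\int\chi(y'-\psi)\,d\xi\ \ge0.\tag{2.1}$$
Expanding $\Delta(\chi z_k)$ also shows that
$$z_k\rightharpoonup z\text{ in }V\quad\Longrightarrow\quad a(z,\chi z)\le\liminf a(z_k,\chi z_k).\tag{2.2}$$

**2.1. Tools from potential theory.** The words "polar" and "quasi-everywhere" (q.e.) always refer to the capacity of $H^1(\mathbb R^d)$. We use the following facts (see [1]).

- Quasi-every point is an $L^4$-Lebesgue point of a given $H^1_{loc}$ function. We always use the resulting quasi-continuous representative.
- A convergent sequence in $H^1$ has a subsequence that converges q.e.
- Sets of $\sigma$-finite $\mathcal H^{d-2}$ measure are polar.
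- A nonnegative measure in $H^{-1}$ vanishes on polar sets and acts on $H^1$ by integration.

We also need the spectral synthesis theorem of Hedberg and Wolff, in the following form [1, Theorem 9.1.3].

THEOREM 2.1. *Let $E\subset\mathbb R^d$ be compact and $w\in H^2(\mathbb R^d)$. Assume that $w=0$ on $E$ and $\nabla w=0$ q.e. on $E$. Then there are $\eta_k\in C_c^\infty(\mathbb R^d\setminus E)$ such that $0\le\eta_k\le1$, $\eta_k\to1$ pointwise outside $E$, and $\eta_kw\to w$ in $H^2$.*

**2.2. The contact force.** Fix $v^*\in L^2(\Omega)$ and set
$$f^*=f+v^*,\qquad y^*=S(f^*),\qquad u=y^*-\psi,\qquad \xi=Ay^*-f^*,$$
$$Z=\{u=0\},\qquad F=\operatorname{supp}\xi\subset Z .$$
Fix also $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $Z$. The first lemma goes back to Frehse [9].

LEMMA 2.1. *We have $u\in H^3_{loc}(\Omega)$ and $\xi\in H^{-1}(\mathbb R^d)$. In particular $u$ is $\mathcal C^1$ in $\Omega$, and $\nabla u=0$ on $Z$.*

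*Proof.* Outside $Z$, interior regularity gives $u\in H^4_{loc}$. Hence $U=\zeta u\geq 0$ satisfies $\Delta^2U=\xi+g$ with $g\in L^2(\mathbb R^d)$. Let $D_s$ be the difference quotient of step $s$ in a coordinate direction. Since $U=0$ on $F$, we have $D_{-s}D_sU\ge0$ on $F$. Therefore
$$\|\Delta D_sU\|_{L^2}^2=-\langle\xi+g,D_{-s}D_sU\rangle\le\|g\|_{L^2}\|D^2U\|_{L^2}.$$
So $U\in H^3$, and $\xi=\Delta^2U-g\in H^{-1}$. ■

LEMMA 2.2. *If $w_1,w_2\in H^2_{loc}$ vanish on $F$, then $\nabla w_1$ and $\nabla w_2$ are linearly dependent q.e. on $F$. Moreover, q.e. on $F$, we have $\Delta u\ge0$ and $D^2u=\Delta u\;\nu\otimes\nu$ for some unit vector $\nu$.*

*Proof.* By Morrey's inequality, $(w_1,w_2)$ is differentiable at every $L^4$-Lebesgue point of its gradient. Consider the points of $F$ where the differential has rank two. Sort them according to a rational approximation $B$ of the differential, and to a radius on which the Taylor remainder is small. This covers them by countably many sets $E$ on which
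$$|B(x-x')|\le\tfrac12\sigma_B|x-x'|\qquad(x,x'\in E).$$
Here $B$ has rank two and $\sigma_B$ is its least positive singular value. The orthogonal projection onto $\ker B$ is then bi-Lipschitz on $E$. As $\dim\ker B=d-2$, the set $E$ is polar.

Applying this to the functions $\partial_iu$, we see that $D^2u$ has rank at most one q.e. on $F$. It is positive semidefinite at points of $F$ where $\nabla u$ is differentiable, because $u$ is minimal there. ■

**2.3. The linearized problems.** We set
$$N=\{x\in F\mid\Delta u(x)=0\},\qquad \gamma=\frac1{\Delta u}\,\xi ,$$
with the conventions $1/0=+\infty$ and $0\cdot\infty=0$. A **hinge** is a Borel measure $\kappa$ with values in $[0,+\infty]$ that vanishes on polar sets and outside $N$. It need not be $\sigma$-finite. We associate to it
$$\mathcal C_\kappa=\{w\in V\mid w\ge0\text{ on }Z,\ \ w=0\text{ on }F,\ \ \nabla w\in L^2(\gamma+\kappa)\},$$
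$$a_\kappa(z,w)=a(z,w)+\int\nabla z\cdot\nabla w\;d(\gamma+\kappa).$$
By Fatou's lemma, the convex cone $\mathcal C_\kappa$ is complete for the product $a_\kappa$. So for each $g\in V'$ there is a unique $z=z_\kappa(g)$ such that
$$z\in\mathcal C_\kappa,\qquad a_\kappa(z,w)\ge\langle g,w\rangle\quad\forall w\in\mathcal C_\kappa,\qquad a_\kappa(z,z)=\langle g,z\rangle.\tag{2.3}$$

**3. A representation theorem.** The multipliers that we shall meet are distributions $\ell\in H^{-2}$ whose products with certain functions $W_i$ are measures. We want to compute $\ell$ on all functions that vanish on $F$ to the same order as the $W_i$. The model is Whitney's theorem on ideals of smooth functions [19], but here gradients exist only quasi-everywhere.

**3.1. Multipliers adapted to $F$.** Let $n\ge1$. Start from the closed dyadic cubes of side $1$. Subdivide repeatedly every cube $Q$ of side $s_Q>2^{-n}$ such that $3Q$ meets $F$. This gives a tiling $\mathcal Q_n$ of $\mathbb R^d$. The sides of touching cubes differ by a factor of at most $2$, and $7Q$ meets $F$ whenever $s_Q<1$.

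As for Whitney's decomposition [16, Chapter VI], normalizing rescaled copies of a bump function gives a partition of unity $(\varphi_Q)$. It satisfies $|D^k\varphi_Q|\le C_ks_Q^{-k}$, and $\operatorname{supp}\varphi_Q\subset\frac98Q$ meets only cubes that touch $Q$.

Let $G\in H^1(\mathbb R^d;\mathbb R^q)$, and write $G_Q$ for its mean over $Q$. Let $\Theta:\mathbb R^q\to\mathbb R$ be positively homogeneous of degree zero and Lipschitz on the unit sphere, with $\Theta(0)$ arbitrary. The functions
$$\theta^n=\sum_{Q\in\mathcal Q_n}\Theta(G_Q)\,\varphi_Q$$
are smooth and uniformly bounded.

For $x\notin F$, the value $\theta^n(x)$ is independent of $n$ for large $n$, and we call it $\theta(x)$. It is a finite convex combination of values $\Theta(G_Q)$, with cubes and weights that depend only on $x$ and $F$. On $F$ we set $\theta=\Theta(G)$. Only cubes of side $2^{-n}$ contribute there, so $\theta^n\to\theta$ q.e. on $F\cap\{G\ne0\}$.

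LEMMA 3.1. *Let $w\in H^2(\mathbb R^d)$ vanish on $F$, and assume that the components of $\nabla w$ are among those of $G$. Then $\theta^nw\rightharpoonup\theta w$ in $H^2$, and*
$$\|\theta w\|_{H^2}\le C_\Theta\big(\|w\|_{H^2}+\|\nabla G\|_{L^2}\big),\qquad \nabla(\theta w)=\Theta(G)\nabla w\ \text{ q.e. on }F .$$

*Proof.* On cubes of side $1$ we have $\|\theta^nw\|_{H^2(Q)}\le C\|w\|_{H^2(Q)}$. Now let $s=s_Q<1$. Let $\omega$ be the maximum of $|\Theta(G_Q)-\Theta(G_{Q'})|$ over the cubes $Q'$ touching $Q$. Then $|D^k\theta^n|\le C\omega s^{-k}$ on $Q$ for $k=1,2$.

Homogeneity gives $|b|\,|\Theta(b)-\Theta(b')|\le C|b-b'|$ for all $b,b'$. If $\mathcal M$ denotes the maximal operator, Poincaré's inequality on $5Q$ yields
$$\omega\le C,\qquad \omega|G_Q|\le Cs\,\inf_Q\mathcal M(|\nabla G|).$$
Take $r=7/4$, so that $d/2<r<2$. The function $w$ vanishes at a point of $7Q$, and $|(\nabla w)_Q|\le|G_Q|$. The Sobolev–Poincaré inequalities for $W^{2,r}(7Q)$ therefore give
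$$s^{-2}\int_Q|\nabla w|^2+s^{-4}\int_Qw^2\le Cs^{d-2}|G_Q|^2+C\int_Q\mathcal M(|D^2w|^r)^{2/r}.$$
Combining these bounds, we get
$$\int_Q|D^2(\theta^nw)|^2\le C\int_Q\Big(|D^2w|^2+\mathcal M(|\nabla G|)^2+\mathcal M(|D^2w|^r)^{2/r}\Big).$$
Summation and the maximal theorem give the announced bound for $\theta^nw$, uniformly in $n$. Since $\theta^nw\to\theta w$ pointwise, the weak convergence follows.

Finally, q.e. on $F$ we have $\nabla(\theta^nw)=\theta^n\nabla w\to\Theta(G)\nabla w$. By Mazur's lemma, convex combinations of the tails of $(\nabla(\theta^nw))$ converge to $\nabla(\theta w)$ in $H^1$, hence q.e. along a subsequence. The two limits must agree. ■

**3.2. Functionals that are nonnegative outside $F$.** Let $\ell\in H^{-2}(\mathbb R^d)$ be supported in $Z$ and nonnegative on $\mathbb R^d\setminus F$. Its restriction to this open set is a Radon measure $\ell^\circ\ge0$, possibly of infinite mass.

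THEOREM 3.1. *Let $W=(W_i)$ be a finite family in $H^2(\mathbb R^d)$ that vanishes on $F$. Assume that each distribution $\sigma_i=W_i\ell$ is a finite measure.*

*i. The measure $|\sigma_i|$ vanishes on polar subsets of $F$ and on $F\cap\{\nabla W_i=0\}$.*

*ii. On $F\cap\{\nabla W\ne0\}$ define the $\sigma$-finite vector measure*
$$\tau=|\nabla W|^{-2}\sum_i\nabla W_i\,\sigma_i .$$
*Let $w\in H^2(\mathbb R^d)$ vanish on $F$. Assume that $w^-\in L^1(\ell^\circ)$, that $\nabla w\in L^1(|\tau|)$, and that $\nabla w=0$ q.e. on $F\cap\{\nabla W=0\}$. Then $w\in L^1(\ell^\circ)$ and*
$$\langle\ell,w\rangle=\int w\,d\ell^\circ+\int\nabla w\cdot d\tau.\tag{3.1}$$

*Proof.* Let $E\subset F$ be a compact set on which $\nabla W_i=0$ q.e. This covers the case where $E$ is polar. With the cut-off functions of Theorem 2.1,
$$\sigma_i(E)=\lim\int(1-\eta_k)\,d\sigma_i=\lim\langle\ell,(1-\eta_k)W_i\rangle=0 .$$
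Assertion i follows by inner regularity. Note also that $\sigma_i=W_i\ell^\circ$ outside $F$, so that $W_i\in L^1(\ell^\circ)$. We prove ii in three cases of increasing generality.

- **Case 1: $\nabla w=0$ q.e. on $F$.**

Theorem 2.1 gives $\langle\ell,w\rangle=\lim\int\eta_kw\,d\ell^\circ$. As $w^-$ is integrable, Fatou's lemma shows that $w\in L^1(\ell^\circ)$. Dominated convergence then gives (3.1).

- **Case 2: $|\nabla w|\le M|\nabla W|$ q.e. on $F$, for some $M>0$.**

Apply Lemma 3.1 to each $W_i$, with $G=(\nabla w,\nabla W)$ and
$$\Theta_i(b,B)=\frac{b\cdot B_i}{\max(|B|^2,M^{-2}|b|^2)} .$$
Set $\tilde w=\sum_i\theta_iW_i$. By Lemma 2.2, q.e. on $F$ the vectors $\nabla w$ and $\nabla W_i$ all lie on one line. Hence $\nabla\tilde w=\nabla w$ q.e. on $F$. Assertion i and dominated convergence give
$$\langle\ell,\tilde w\rangle=\lim_n\sum_i\int\theta_i^n\,d\sigma_i=\int\tilde w\,d\ell^\circ+\int\nabla w\cdot d\tau .$$
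Since $\tilde w\in L^1(\ell^\circ)$, Case 1 applies to $w-\tilde w$. Adding the two identities gives (3.1).

- **Case 3: the general case.**

Put $\beta=|\nabla w|\in H^1$. For fixed $k$, the sets
$$E_j=F\cap\{\beta\ge1/k\}\cap\{|\nabla W|\le1/j\}$$
decrease to a polar set as $j\to\infty$. By quasi-continuity, they all become compact after the removal of one open set of arbitrarily small capacity. So their capacities tend to zero.

We may thus choose $j=j(k)$ and $e_k\ge0$ such that $e_k\ge k$ q.e. on $E_j$ and $\|e_k\|_{H^1}\le1/k$. Set $\beta_k=(\min(\beta,k)-1/k-e_k)^+$. Then
$$0\le\beta_k\le\beta,\qquad \beta_k\to\beta\text{ in }H^1,\qquad \beta_k\le k\,j(k)\,|\nabla W|\ \text{ q.e. on }F .$$
Along a subsequence, $\beta_k\to\beta$ q.e.

Apply Lemma 3.1 to $w$, with $G=(\nabla w,\beta_k)$, $\Theta(b,t)=|t|/\max(|b|,|t|)$ and $\Theta(0)=1$. We obtain functions $w_k=\theta_kw$ that are bounded in $H^2$, with $0\le\theta_k\le1$ and $\nabla w_k=(\beta_k/\beta)\nabla w$ q.e. on $F$ (both sides being $0$ where $\beta=0$).

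For each cube $Q$ we have $(\beta_k)_Q\to\beta_Q\ge|(\nabla w)_Q|$. Hence $\theta_k\to1$ outside $F$, and $w_k\rightharpoonup w$ in $H^2$. Case 2 gives
$$\langle\ell,w_k\rangle=\int\theta_kw\,d\ell^\circ+\int\frac{\beta_k}\beta\,\nabla w\cdot d\tau .$$
The last integral converges by dominated convergence. The other one is treated as in Case 1. ■

**3.3. Construction of the hinge.** We say that $\ell\in V'$ is supported in $Z$ if it annihilates every function that vanishes near $Z$. Multiplying all functions by $\zeta$, we can then apply Theorem 3.1.

COROLLARY 3.1. *Let $\ell\in V'$ be supported in $Z$ and nonnegative outside $F$. Let $z\in V$ satisfy $z\ge0$ on $Z$ and $z=0$ on $F$. Let $\epsilon=\pm1$, and assume that*
$$\langle\ell,X\cdot\nabla u\rangle=\epsilon\int X\cdot\nabla z\,d\xi\qquad\forall X\in C_c^\infty(\Omega)^d,\tag{3.2}$$
$$\epsilon\,\langle\ell,\chi z\rangle\ge0\qquad\forall\chi\in C^\infty(\bar\Omega),\ \chi\ge0.\tag{3.3}$$
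*Then there is a hinge $\kappa$ such that $z\in\mathcal C_\kappa$ and*
$$\langle\ell,w\rangle=\int w\,d\ell^\circ+\epsilon\int\nabla z\cdot\nabla w\;d(\gamma+\kappa)\qquad\forall w\in\mathcal C_\kappa.\tag{3.4}$$

*Proof.* Take $W_0=z$ and $W_i=\partial_iu$ for $1\le i\le d$. By (3.3), $\sigma_0=\epsilon m$ for a finite measure $m\ge0$. By (3.2), $\sigma_i=\epsilon\,\partial_iz\,\xi$ for $i\ge1$.

Since $D^2u=0$ q.e. on $N$, Theorem 3.1-i shows that $\nabla z=0$ $\xi$-a.e. on $N$. It also shows that $m$ vanishes on polar subsets of $F$ and on $F\cap\{\nabla z=0\}$.

Formula (3.1) with $w=\chi W_i$ gives $\sigma_i=\nabla W_i\cdot\tau$ on $F$. In other words,
$$\nabla z\cdot\tau=\epsilon m,\qquad D^2u\,\tau=\epsilon\,\nabla z\,\xi\qquad\text{on }F.$$
On $F\setminus N$ the measure $\tau$ is directed along $\nu$ by Lemma 2.2, so $\tau=\epsilon\,\nabla z\,\gamma$ there. On $N\cap\{\nabla z\ne0\}$ its definition gives $\tau=\epsilon\,\nabla z\,m/|\nabla z|^2$.

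Define $\kappa=m/|\nabla z|^2$ on $N\cap\{\nabla z\ne0\}$. On $N\cap\{\nabla z=0\}$, let $\kappa$ be $0$ on polar sets and $+\infty$ on all other Borel sets. Then $\kappa$ is a hinge, and
$$\tau=\epsilon\,\nabla z\,(\gamma+\kappa),\qquad\int|\nabla z|^2d(\gamma+\kappa)=m(F)<+\infty .$$

Let $w\in\mathcal C_\kappa$. Then $\nabla w=0$ q.e. on $N\cap\{\nabla z=0\}$, which is $F\cap\{\nabla W=0\}$ up to a polar set. Moreover $w^-=0$ on $Z$, and $\nabla w\in L^1(|\tau|)$ by the Cauchy–Schwarz inequality. So (3.1) applies and gives (3.4). ■

**4. Limits of difference quotients.** Relation (3.2) will come from the fact that the constraint $u\ge0$ is invariant under changes of variables. For $X\in C_c^\infty(\Omega)^d$ and small $t>0$, set $T_tw=w\circ(\mathrm{id}+tX)$.

LEMMA 4.1. *The following hold as $t\to0$.*

*i. $(T_tu-u)/t\to X\cdot\nabla u$ and $(T_t^{-1}u-u)/t\to-X\cdot\nabla u$ in $V$.*

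*ii. $t^{-2}\int T_tu\,d\xi\to\frac12\int D^2u\,X\cdot X\,d\xi$.*

*iii. If $t_k\downarrow0$ and $w_k\rightharpoonup w$ in $V$, then $t_k^{-1}\int(T_{t_k}w_k-w_k)\,d\xi\to\int X\cdot\nabla w\,d\xi$.*

*iv. $\|T_tw\|\le(1+Ct)\|w\|$ for all $w\in V$.*

*Proof.* The chain rule gives iv. It also shows that $T_t^{\pm1}$ are uniformly bounded and tend strongly to the identity on $H^j$ for $j\le2$. We have
$$\frac{T_tw-w}t=\int_0^1X\cdot T_{st}\nabla w\,ds,\qquad \frac{T_tu-u-tX\cdot\nabla u}{t^2}=\int_0^1(1-s)\,(T_{st}D^2u)X\cdot X\,ds .$$
Since $u\in H^3_{loc}$ and $T_t^{-1}u-u=-T_t^{-1}(T_tu-u)$, the first formula gives i. The second expression converges in $H^1$, and $u$ and $\nabla u$ vanish on $F$. As $\xi\in H^{-1}$, this gives ii. For iii, the first formula shows that the quotients converge to $X\cdot\nabla w$ in $L^2$ and are bounded in $H^1$. So they converge weakly in $H^1$. ■

THEOREM 4.1. *Let $t_k\downarrow0$ and $g_k\to g$ in $V'$. The quotients*
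$$z_k=\frac{S(f^*+t_kg_k)-S(f^*)}{t_k}$$
*are bounded in $V$. Each of their weak cluster points equals $z_\kappa(g)$ for some hinge $\kappa$, which may depend on $g$ and on the cluster point.*

*Proof.* We have $\|z_k\|\le\|g_k\|_{V'}$, and we may assume that $z_k\rightharpoonup z$. The perturbed gap and contact force are
$$u_k=u+t_kz_k,\qquad\xi_k=\xi+t_k\ell_k,\qquad\text{where }\ \ell_k=Az_k-g_k\rightharpoonup\ell=Az-g .$$
Each $\ell_k$ is nonnegative outside $F$ and is supported in $\{u\le Ct_k\}$. So $\ell$ is nonnegative outside $F$ and is supported in $Z$. Clearly $z_k\ge0$ on $Z$, hence $z\ge0$ on $Z$.

By (2.1), for $\chi\ge0$,
$$-\langle\ell_k,\chi z_k\rangle\ge t_k^{-1}\int\chi z_k\,d\xi\ge0.\tag{4.1}$$
With $\chi=1$ we get $\int z\,d\xi=0$, so $z=0$ on $F$. With (2.2) we get $\langle\ell,\chi z\rangle\le0$.

Next, $T_{t_k}u_k\ge0$, while $u_k=0$ on the support of $\xi_k$. Writing $t=t_k$ and $T=T_{t_k}$, we obtain
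$$0\le\frac{\langle\xi_k,Tu_k-u_k\rangle}{t^2}=\frac1{t^2}\int Tu\,d\xi+\frac1t\int(Tz_k-z_k)\,d\xi+\Big\langle\ell_k,\frac{Tu-u}t\Big\rangle+\langle\ell_k,Tz_k-z_k\rangle .$$
By Lemma 4.1-iv, the last term is at most $Ct\|z_k\|^2-\langle g_k,Tz_k-z_k\rangle$. This bound tends to zero because $Tz_k-z_k\rightharpoonup0$ in $V$. Lemma 4.1 then gives
$$0\le\frac12\int D^2u\,X\cdot X\,d\xi+\int X\cdot\nabla z\,d\xi+\langle\ell,X\cdot\nabla u\rangle .$$
Replace $X$ by $sX$, divide by $|s|$, and let $s\to0^\pm$. This proves (3.2) with $\epsilon=-1$.

Corollary 3.1 now provides a hinge $\kappa$ such that $z\in\mathcal C_\kappa$ and
$$a_\kappa(z,w)-\langle g,w\rangle=\int w\,d\ell^\circ\ge0\qquad\forall w\in\mathcal C_\kappa .$$
The measure $z\ell^\circ$ is nonnegative because $z\ge0$ on $Z$, and nonpositive by (3.3). So equality holds for $w=z$, and (2.3) is proved. ■

REMARK 4.1. *Suppose that $\nabla w=0$ q.e. on $N$ for all $w\in\mathcal C_0$, as happens when $N$ is polar. Then $\mathcal C_\kappa$ and $a_\kappa$ do not depend on $\kappa$, and the quotients converge weakly to $z_0(g)$.*

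**5. The penalty method.** Let $(y^*,v^*)$ be a local solution of $(\mathcal P)$. This means that $v^*$ minimizes $J(S(f+v),v)$ over $\{v\in U_{ad}\mid\|v-v^*\|_{L^2}\le r\}$ for some $r>0$. We write $J_y$ and $J_v$ for the partial derivatives of $J$ at $(y^*,v^*)$.

**5.1. Penalization by the gap function.** With our norm and the parameter $\alpha=1$, the gap function of [2] is
$$h(y,v)=\mathcal E_v(y)-\min_K\mathcal E_v,\qquad\mathcal E_v(y)=\tfrac12\|y\|^2-(f+v,y).$$
It is $\mathcal C^1$, with $h'_y=Ay-f-v$ and $h'_v=S(f+v)-y$. It is weakly sequentially lower semicontinuous, because $L^2\subset V'$ is compact. For $y\in K$ we have $h(y,v)\ge\frac12\|y-S(f+v)\|^2$.

The penalization below is that of [2]. We draw from it the local sign condition (3.3).

PROPOSITION 5.1. *There is $p\in V$, vanishing on $F$, such that*
$$(J_v+p,v-v^*)\ge0\qquad\forall v\in U_{ad}.\tag{5.1}$$
*Moreover $\mu=J_y-Ap$ is supported in $Z$, and $\langle\mu,\chi p\rangle\ge0$ for all smooth $\chi\ge0$.*

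*Proof.* Let $(y_n,v_n)$ minimize
$$J(y,v)+nh(y,v)+\tfrac12\|v-v^*\|_{L^2}^2$$
over the pairs in $K\times U_{ad}$ with $\|y-y^*\|\le r$ and $\|v-v^*\|_{L^2}\le r$. The minimum is at most $J(y^*,v^*)$, so $h(y_n,v_n)\to0$.

Suppose that $v_n\rightharpoonup\bar v$ along a subsequence. Then $y_n\to S(f+\bar v)$, and along that subsequence
$$J(S(f+\bar v),\bar v)+\tfrac12\limsup\|v_n-v^*\|^2_{L^2}\le J(y^*,v^*).$$
By local optimality, $(y_n,v_n)\to(y^*,v^*)$ strongly. In particular the two ball constraints are inactive for large $n$.

Set $z_n=S(f+v_n)$ and $p_n=n(z_n-y_n)$, and put
$$\xi_n=Az_n-f-v_n,\qquad\xi_n'=Ay_n-f-v_n+\tfrac1nJ'_y(y_n,v_n).$$
Optimality with respect to $y$ says that $(y_n,\xi'_n)$ is a complementary pair. Optimality with respect to $v$ gives
$$\big(J'_v(y_n,v_n)+p_n+v_n-v^*,\,v-v_n\big)\ge0\qquad\forall v\in U_{ad}.$$
Let $\mu_n=J'_y(y_n,v_n)-Ap_n=n(\xi'_n-\xi_n)$. Since $|p_n|=n(y_n-\psi)$ on the support of $\xi_n$, relation (2.1) gives
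$$\langle\mu_n,\chi p_n\rangle\ge n\int\chi|p_n|\,d\xi_n\ge0 .$$
The choice $\chi=1$ shows that $p_n$ is bounded in $V$ and that $\int|p_n|\,d\xi_n\to0$.

Along a subsequence, $p_n\to p$ weakly in $V$ and uniformly. The measures $\xi_n\geq 0$ converge to $\xi$ in $V'$, so $\int|p|\,d\xi=0$ and $p=0$ on $F$. The supports of $\xi_n$ and $\xi_n'$ eventually lie in any neighbourhood of $Z$, so $\mu$ is supported in $Z$. The remaining claims follow by passing to the limit, with the help of (2.2). ■

**5.2. The optimality system.** We can now prove the main result.

THEOREM 5.1. *Let $(y^*,v^*)$ be a local solution of $(\mathcal P)$. Suppose that one of these two conditions holds.*

1. *There is an open set $O$, with $Z\subset O\subset\Omega$, such that for every $g\in C_c^\infty(O)$ we have $v^*+tg\in U_{ad}$ for small $t>0$. This is the case if $U_{ad}=L^2(\Omega)$.*
2. *$J(y,v)=J_0(y)+\frac\rho2\|v\|^2_{L^2}$ and $U_{ad}=\{v\mid v_a\le v\le v_b\}$, with constants $\rho>0$ and $-\infty\le v_a<0<v_b\le+\infty$.*

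*Then there are a hinge $\kappa$, an adjoint state $p$, and a Radon measure $\lambda\ge0$ on $\Omega\setminus F$ carried by $Z\setminus F$, such that*
$$p\in\mathcal C_\kappa,\tag{5.2a}$$
$$a(p,w)+\int\frac{\nabla p\cdot\nabla w}{\Delta u}\,d\xi+\int\nabla p\cdot\nabla w\,d\kappa+\int w\,d\lambda=\langle J_y,w\rangle\qquad\forall w\in\mathcal C_\kappa,\tag{5.2b}$$
$$(J_v+p,v-v^*)\ge0\qquad\forall v\in U_{ad}.\tag{5.2c}$$

*Proof.* Take $p$ and $\mu$ from Proposition 5.1. Under condition 2, relation (5.1) says that $v^*$ is the pointwise projection of $-p/\rho$ onto $[v_a,v_b]$, so $v^*$ is continuous. In that case we set $O=\{x\in\Omega\mid v_a<v^*(x)<v_b\}$. This open set contains the zeros of $p$ in $\Omega$.

In both cases $F\subset O$, all directions in $C_c^\infty(O)$ are feasible, and $J_v=-p$ in $O$. Optimality and the Lipschitz continuity of $S$ give
$$\liminf_{t\downarrow0}\frac1t\langle J_y,S(f^*+tg)-y^*\rangle\ge\langle g,p\rangle\qquad\forall g\in C_c^\infty(O).$$
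Both sides are Lipschitz in $g$ for the norm of $V'$. So the inequality extends to all $g\in V'$ with compact support in $O$.

Let $(y_t,\xi_t)$ be complementary pairs such that $(y_t-y^*)/t\to w$ in $V$ and $(\xi_t-\xi)/t\to\ell$ in $V'$, where $w$ and $\ell$ have compact support in $O$. Then $y_t=S(f^*+tg_t)$ with $g_t\to Aw-\ell$. The previous inequality becomes
$$\langle\mu,w\rangle+\langle\ell,p\rangle\ge0 .$$
We make three choices.

- The pairs $(y^*+tw,\xi)$, with $0\le w\in C_c^\infty(O\setminus F)$, give $\mu\ge0$ on $O\setminus F$.
- The pairs $(y^*,\xi+t\delta_x)$, with $x\in Z\cap O$, give $p\ge0$ on $Z\cap O$.
- For $X\in C_c^\infty(O)^d$, take $y_t=\psi+T_t^{-1}u$ and $\langle\xi_t,\phi\rangle=\int T_t\phi\,d\xi$. Then $w=-X\cdot\nabla u$ and $\langle\ell,\phi\rangle=\int X\cdot\nabla\phi\,d\xi$. The convergence to $\ell$ holds in norm, because Lemma 4.1-iii allows weakly convergent test functions. Using $X$ and $-X$, we get
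$$\langle\mu,X\cdot\nabla u\rangle=\int X\cdot\nabla p\,d\xi.\tag{5.3}$$

Under condition 2 we must still treat $Z\setminus O$, and we follow the idea of [17]. Suppose that $p(x)<0$ at some $x\in Z$. Then $v^*>0$ near $x$, so smooth directions $g\le0$ supported near $x$ are feasible. As $S(f^*-t\delta_x)=y^*$, optimality gives
$$0\le\|J_y\|_{V'}\|g+\delta_x\|_{V'}+\rho\,(v^*,g).$$
Letting $g$ run through mollifications of $-\delta_x$ yields $v^*(x)\le0$, a contradiction. So $p\ge0$ on $Z$, and the open sets $O$ and $\{p>0\}$ cover $Z$. On the second of these sets, $p\mu\ge0$ implies $\mu\ge0$.

In both cases we now have $p\ge0$ on $Z$ and $\mu\ge0$ outside $F$. If $X$ vanishes near $F$, both sides of (5.3) are zero, since $\mu$ is a measure outside $F$ and $\nabla u=0$ on $Z$. By a partition of unity, (5.3) holds for all $X\in C_c^\infty(\Omega)^d$.

Corollary 3.1 applies with $\ell=\mu$, $z=p$ and $\epsilon=1$. It gives (5.2a) and (5.2b) with $\lambda=\mu^\circ$. ■

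**6. Applications and examples.**

**6.1. Comparison with earlier systems.** Let $(p,\kappa,\lambda)$ solve (5.2), let $g\in U_{ad}-v^*$, and set $z=z_\kappa(g)$. Relations (5.2b), (2.3) and (5.2c) give
$$\langle J_y,z\rangle\ge a_\kappa(p,z)\ge(g,p)\ge-(J_v,g).$$
So the problem linearized with the hinge $\kappa$ has no feasible descent direction. This is the characteristic property of the system of Mignot and Puel [13]. In the situation of Remark 4.1, it follows that (5.2) implies Bouligand stationarity for $(\mathcal P)$. In general it does not, and Remark 6.1 shows why.

The adjoint inequality (4.25) of [2] concerns the directions $w=z-y^*$ with $z\in K$ and $\langle\xi,w\rangle=0$. For such a direction, $u+w$ attains its minimum at every point of $F$, so $\nabla w=0$ q.e. on $F$. Hence $w\in\mathcal C_\kappa$, and (5.2b) yields $\langle J_y-Ap,w\rangle\ge0$. Under the assumptions of Theorem 5.1 we thus recover the strong variant of [2], without its lower semicontinuity hypothesis. These directions detect neither $\gamma$ nor $\kappa$.

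**6.2. Every smooth positive hinge on a circle occurs.** Let $\Omega=B(0,2)\subset\mathbb R^2$, let $\Gamma$ be the unit circle, and put $P_j=e^{2\pi i\sqrt2\,j}$ for $j\ge1$. These points are equidistributed on $\Gamma$, and $|P_j-P_k|\ge1/|j-k|$ for $j\neq k$. With a large constant $M$, fixed in Lemma 6.1, set
$$r_j=e^{-Mj^3},\qquad m_j=\exp(-e^j),\qquad B_j=B(P_j,r_j),\qquad F=\Gamma\cup\bigcup_j\bar B_j .$$
Let $\varphi$ be a smooth probability density that is positive exactly on the open unit disc. Define
$$f=-\sum_jm_jr_j^{-2}\,\varphi\Big(\frac{\cdot-P_j}{r_j}\Big)\in C_c^\infty(\Omega).$$

Let $d_F$ be the regularized distance to $F$ [16, Chapter VI]. It is smooth outside $F$, comparable to $\operatorname{dist}(\cdot,F)$, and satisfies $|D^kd_F|\le C_kd_F^{1-k}$. For a positive function $c\in C^\infty(\bar\Omega)$, we take the obstacle
$$\psi_c=-\exp\big(-d_F^{-c/2}\big).$$
It belongs to $C^\infty(\bar\Omega)$, is negative outside $F$, and vanishes to infinite order on $F$.

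With $v^*=0$ we have, for every $c$,
$$y^*=0,\qquad\xi=-f,\qquad Z=N=\operatorname{supp}\xi=F .$$
Let $\kappa=c\,\mathcal H^1|_\Gamma$. By the trace theorem, $\mathcal C_\kappa$ is the space $V_F=\{w\in V\mid w=0\text{ on }F\}$. On this space
$$a_\kappa(z,w)=a(z,w)+\int_\Gamma c\,\nabla z\cdot\nabla w .$$
In particular $z_\kappa$ is a bounded linear map from $V'$ onto $V_F$.

We shall use logarithmic cut-off functions. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,+\infty)$. The cut-off at $P_j$ between the radii $s<R$ is
$$\chi_j(x)=\Psi\Big(\frac{\log(|x-P_j|/s)}{\Lambda_j}\Big),\qquad\Lambda_j=\log\frac Rs .$$

LEMMA 6.1. *If $M$ is large enough, there is $w\in V_F$ with $\int_\Gamma|\nabla w|^2>0$.*

*Proof.* Let $w_0\in C_c^\infty(\Omega)$ equal $1-|x|^2$ near $\Gamma$, so that $|w_0|\le C|x-P_j|$ for all $j$. Take the cut-offs $\chi_j$ between $r_j$ and $\sqrt{r_j}$, for which $\Lambda_j=Mj^3/2$. They satisfy
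$$|w_0\nabla\chi_j|\le C/\Lambda_j,\qquad\|1-\chi_j\|_{H^1}+\|w_0D^2\chi_j\|_{L^2}\le C\Lambda_j^{-1/2}.$$
The product rule gives
$$\Big\|w_0\prod_{j\le k}\chi_j-w_0\Big\|\le C\sum_j\Lambda_j^{-1/2}\le CM^{-1/2}.$$
A weak limit of these products lies in $V_F$ and obeys the same bound. We conclude with the trace theorem. ■

THEOREM 6.1. *Take the above load, the obstacle $\psi_c$, and $\kappa=c\,\mathcal H^1|_\Gamma$.*

*i. For every $g\in V'$, we have $S(f+tg)/t\rightharpoonup z_\kappa(g)$ in $V$ as $t\downarrow0$.*

*ii. There is $g\in C_c^\infty(\Omega)$ for which $\int_\Gamma|\nabla z_\kappa(g)|^2>0$. For such a $g$, no sequence of these quotients with $t\downarrow0$ converges strongly.*

*iii. There is a convex $\mathcal C^1$ cost $J$ for which $(0,0)$ solves $(\mathcal P)$ with $U_{ad}=L^2(\Omega)$, and every solution $(p,\kappa',\lambda)$ of (5.2) satisfies $|\nabla p|^2\kappa'=|\nabla p|^2\kappa\ne0$.*

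*Proof.* The quotient $z_t=S(f+tg)/t$ minimizes
$$\Phi_t(z)=\tfrac12\|z\|^2-\langle g,z\rangle+\frac1t\int z\,d\xi\qquad\text{over }\{z\in V\mid u+tz\ge0\}.$$
By (4.1) we have $0\le\int z_t\,d\xi\le Ct$, and all weak cluster points of $z_t$ lie in $V_F$.

- **Step 1: scales.**

For small $t$, set
$$L=\log(1/t),\qquad n=\lfloor\log L\rfloor,\qquad R=\frac1{2n},\qquad\delta(x)=L^{-2/c(x)} .$$
The discs $B(P_j,R)$ with $j\le n+1$ are disjoint, and their total area tends to zero. The masses satisfy
$$m_j\ge t^{1/2}\quad(j\le n-1),\qquad\sum_{j\ge n+2}m_j\le t^2.\tag{6.1}$$
There is a constant $C_0$ such that
$$u\le t^2\ \text{ where }\operatorname{dist}(\cdot,F)\le\delta/C_0,\qquad u\ge t^{1/2}\ \text{ where }\operatorname{dist}(\cdot,F)\ge C_0\delta.\tag{6.2}$$
Moreover $\log(1/\delta)=(2n/c)(1+o(1))$ and $|D^k\delta|\le C_kn^k\delta$, uniformly on $\bar\Omega$. For $j\ge\sqrt n$ we have $r_j=o(\min\delta)$.

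Let $[\phi]_{j,s}$ denote the mean of $\phi$ over $\partial B(P_j,s)$. Suppose that $\phi_t\rightharpoonup\phi$ in $H^1$ along a sequence $t\downarrow 0$, and let $I_t\subset\{1,\dots,n+1\}$. We claim that
$$\frac{2\pi}n\sum_{j\in I_t}c(P_j)\,\big|[\phi_t]_{j,R}\big|^2\longrightarrow\begin{cases}\int_\Gamma c\,|\phi|^2&\text{if }\#I_t/n\to1,\\[2pt]0&\text{if }\#I_t/n\to0.\end{cases}\tag{6.3}$$
For a fixed smooth function this is equidistribution. In general, the scaled trace and Poincaré inequalities on the discs give
$$\frac1n\sum_{j\le n+1}\big|[\phi]_{j,R}\big|^2\le C\|\phi\|^2_{L^2(\Gamma)}+\frac Cn\|\nabla\phi\|^2_{L^2(\Omega)} .$$
Apply this to the difference between $\phi_t$ and a smooth approximation of $\phi$. Since the trace map into $L^2(\Gamma)$ is compact, (6.3) follows.

- **Step 2: lower bound.**

Let $z_t\rightharpoonup z$ along a sequence. For $\sqrt n\le j\le n-1$, put $s_j=\delta(P_j)/(2C_0)$. By (6.2), $z_t\ge-t$ on $B(P_j,s_j)$. Since $z_t\ge0$ on $F$, relation (6.1) provides $x_j\in B_j\subset B(P_j,s_j/2)$ with $z_t(x_j)\le Ct^{1/2}$.

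For $x\in B(P_j,s_j)$, the Sobolev inequality gives
$$\big|z_t(x)-z_t(x_j)-[\nabla z_t]_{j,s_j}\cdot(x-x_j)\big|\le Cs_j\|D^2z_t\|_{L^2(B(P_j,s_j))}.$$
Choose $x$ at distance $s_j/2$ from $x_j$, in the direction opposite to $[\nabla z_t]_{j,s_j}$. This yields
$$\big|[\nabla z_t]_{j,s_j}\big|\le Ct^{1/2}/s_j+C\|D^2z_t\|_{L^2(B(P_j,s_j))}.$$
Hence $\sum_j|[\nabla z_t]_{j,s_j}|^2$ stays bounded.

On the annulus $\mathcal A_j=\{s_j<|x-P_j|<R\}$ we have
$$[\nabla z_t]_{j,R}-[\nabla z_t]_{j,s_j}=\frac1{2\pi}\int_{\mathcal A_j}\Delta z_t\,\frac{x-P_j}{|x-P_j|^2}\,dx .$$
For smooth functions this follows by differentiating the circular mean and using the divergence theorem. It extends to $H^2$ by density. With $\Lambda_j=\log(R/s_j)$, the Cauchy–Schwarz inequality then gives
$$\int_{\mathcal A_j}|\Delta z_t|^2\ge\frac{4\pi}{\Lambda_j}\,\big|[\nabla z_t]_{j,R}-[\nabla z_t]_{j,s_j}\big|^2,\qquad\frac{4\pi}{\Lambda_j}=\frac{2\pi c(P_j)}n\,(1+o(1)).$$
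The functions $\Delta z_t$, set to zero on the annuli, still converge weakly to $\Delta z$. Using (6.3), we conclude that
$$\liminf\|z_t\|^2\ge\|z\|^2+\int_\Gamma c\,|\nabla z|^2=a_\kappa(z,z).\tag{6.4}$$

- **Step 3: upper bound.**

Fix $w\in V_F$. Every $\phi\in V$ satisfies the estimate of Brezis and Wainger [4],
$$|\phi(x)-\phi(x')|\le C\|\phi\|\,|x-x'|\,\big(1+\big|\log|x-x'|\big|\big)^{1/2}.\tag{6.5}$$
Together with (6.2), this shows that $u+t(w+n\delta\zeta)\ge0$ for small $t$. The constraint remains satisfied if $w+n\delta\zeta$ is multiplied by a function with values in $[0,1]$. We use two such multiplications to make it vanish on $B_1,\dots,B_{n+1}$.

Let $s=(n\max\delta)^{1/2}$, and let $E$ be the union of the discs $\bar B_j$ with $r_j\ge s$. Choose a smooth $\eta$ with values in $[0,1]$ such that $\eta=0$ on $E$, $\eta=1$ where $\operatorname{dist}(\cdot,E)\ge2s$, and $|D^k\eta|\le Cs^{-k}$. Set $w_t=\eta\,(w+n\delta\zeta)$.

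The set $U=\{0<\operatorname{dist}(\cdot,E)<6s\}$ has area at most $Cs$. Each disc of radius $4s$ centred within $2s$ of $E$ contains a disc of radius $s$ on which $w=0$. Poincaré's inequality on a bounded-overlap family of such discs gives
$$\|(1-\eta)w\|\le C\|D^2w\|_{L^2(U)} .$$
Also $\|\eta\,n\delta\zeta\|\le C|U|^{1/2}+o(1)$. Therefore $w_t\to w$ in $V$.

Now set $s_j=s$ for $j<\sqrt n$, and $s_j=n\delta(P_j)$ for $\sqrt n\le j\le n+1$. Redefine $\mathcal A_j$ and $\Lambda_j$ accordingly. All the $\Lambda_j$ are comparable to $n$, and for $j\ge\sqrt n$ they have the same asymptotics as in Step 2. Let $\chi_j$ be the cut-off between $s_j$ and $R$, and put
$$\hat z_t=w_t\prod_{j\le n+1}\chi_j .$$
This function is admissible, uniformly bounded, and zero on $B_1,\dots,B_{n+1}$. So $t^{-1}\int\hat z_t\,d\xi\to0$ by (6.1).

On $\mathcal A_j$, with $r=|x-P_j|$,
$$\Delta\hat z_t=\chi_j\Delta w_t+\frac{2\Psi'}{\Lambda_jr}\,\partial_rw_t+\frac{\Psi''}{\Lambda_j^2r^2}\,w_t .$$
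We have $|w_t(P_j)|\le s_j$, so (6.5) gives $|w_t|\le Cr\sqrt n$ on $\mathcal A_j$. The squared $L^2$ norms of the third terms therefore sum to $O(1/n)$.

In the second terms we may replace $\nabla w_t$ by $[\nabla w_t]_{j,R}$. Indeed, Poincaré's inequality in log-polar coordinates gives
$$\sum_j\Lambda_j^{-2}\int_{\mathcal A_j}\frac{|\nabla w_t-[\nabla w_t]_{j,R}|^2}{r^2}\,dx\le C\sum_j\int_{\mathcal A_j}|D^2w_t|^2\longrightarrow0 .$$
After this replacement, their squared norms sum to
$$\Big(\int_0^1\Psi'^2\Big)\sum_j\frac{4\pi}{\Lambda_j}\,\big|[\nabla w_t]_{j,R}\big|^2,$$
and (6.3) gives the limit of this sum. These terms live on sets of vanishing area, while $(\prod\chi_j)\Delta w_t\to\Delta w$ in $L^2$. Hence $\hat z_t\rightharpoonup w$ and
$$\|\hat z_t\|^2\to\|w\|^2+\Big(\int_0^1\Psi'^2\Big)\int_\Gamma c\,|\nabla w|^2 .$$

- **Step 4: conclusion.**

The factor $\int_0^1\Psi'^2$ can be taken arbitrarily close to $1$. So the inequality $\Phi_t(z_t)\le\Phi_t(\hat z_t)$ and (6.4) show that every weak cluster point of $z_t$ minimizes $\frac12a_\kappa(w,w)-\langle g,w\rangle$ over $V_F$. This proves i.

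The image of $C_c^\infty(\Omega)$ under $z_\kappa$ is dense in $V_F$. Thus ii follows from Lemma 6.1 and (6.4).

For iii, take $g$ as in ii and set $p=z_\kappa(g)$. By symmetry, $(g,z_\kappa(v))=(p,v)$ for all $v\in L^2$. Assertion i, the Lipschitz continuity of $S$ and the compactness of $L^2\subset V'$ then give
$$|(g,S(f+v))-(p,v)|\le\omega(\|v\|_{L^2})\,\|v\|_{L^2}$$
for some continuous nondecreasing $\omega$ with $\omega(0)=0$. The cost
$$J(y,v)=(g,y)-(p,v)+\int_0^{2\|v\|_{L^2}}\omega(s)\,ds$$
is convex and $\mathcal C^1$, and $(0,0)$ is a global solution of $(\mathcal P)$.

Relation (5.2c) forces the adjoint state to be $p$, and $\lambda=0$ because $Z=F$. Testing (5.2b) with $\chi p$, for any smooth $\chi$, gives
$$\int\chi|\nabla p|^2d\kappa'=(g,\chi p)-a(p,\chi p)=\int\chi|\nabla p|^2d\kappa .\qquad ■$$

REMARK 6.1. *Keep the cost of assertion iii and replace $\psi_c$ by $\psi_{2c}$. The gradient of the reduced cost at $v=0$ becomes $z_{2\kappa}(g)-z_\kappa(g)$, which is not zero since $\int_\Gamma|\nabla p|^2>0$. Yet the load, the state, the contact set, the contact force and all derivatives of the obstacle on the contact set are unchanged. So no condition written only in terms of these objects and the cost can be both necessary for optimality and sufficient for Bouligand stationarity. This is why (5.2) has to leave the hinge undetermined.*
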